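# Joint LP Decoding on Intersymbol-Interference Channels: Concentration over the Transmitted Word and Certified Error Floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a channel with memory, the error rate of joint linear-programming (LP) decoding depends on the transmitted word. Kim and Pfister asked whether this dependence fades for long codes, and how much simulation is needed to rule out an unseen error floor. We address both questions for finite-memory channels with white Gaussian noise.

In the first part, the transmitted word is uniformly scrambled. For every parity-check matrix, we prove that a decoding margin concentrates over data and noise, with variance $O(1/w)$ at a fixed noise level. Here $w$ is the minimum pseudo-weight of the code together with any precoder. On linear channels, this gives a sharp word-error threshold shared by almost all words, provided that $w\gg\log^2N$ and the threshold stays bounded.

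In the second part, we remove the scrambler for random $(d_v,d_c)$-regular codes with $3\le d_v<d_c$ on linear channels without precoding. One constant is the word-error threshold of almost every codeword in every coset, including the code itself.

Finally, we give a polynomial-time statistical certificate for the scrambled word-error rate. For long random regular codes below their threshold on these unprecoded linear channels, a single simulated frame certifies an error exponent that is at least a constant times the square root of the true one.

## I. Introduction

### A. Motivation and Problem Statement

Storage systems operate at word-error rates (WERs) that cannot be simulated. Kim and Pfister [1] proposed joint LP decoding of a low-density parity-check (LDPC) code and a channel trellis as a receiver whose error floor could be predicted. Their LP extends that of Feldman, Wainwright and Karger [2], and is also an instance of Flanagan's LP receiver [3]. They predict the floor by collecting pseudo-codewords at low SNR and summing their pairwise error probabilities.

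Section IV of [1] leaves two problems open.

1. A prediction applies only to the simulated codeword. Do almost all codewords of a long code behave alike?
2. The collected list may miss a dominant pseudo-codeword. How much simulation justifies a claim about the floor?

For message passing, Kavčić, Ma and Mitzenmacher [4] proved concentration over the transmitted word; see also [5]. Their theorem concerns random cosets and the fraction of wrong messages after a fixed number of iterations. This fraction is an average of local quantities. A word error of the LP decoder is a global event, which can be caused by a few noise samples.

Our approach is to study the *margin* by which the transmitted word wins the LP, normalized in a way that does not involve the data. We obtain three results.

- **Every code, with scrambling (Theorems 5 and 6).** The margin is sub-Gaussian with variance $O(1/w)$. On linear channels, precoded or not, the WER averaged over all words lies between $e^{-Cw}$ and $e^{-cw/\log^2N}$, at a fixed noise level a fixed fraction below the threshold.
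- **Random regular codes, without scrambling (Theorem 7).** On linear channels without precoding, the word-error threshold converges to a constant. It is the same for almost all graphs, for all cosets, and for almost all words in each coset.
- **Certification (Theorem 12).** Solving $n+N$ linear programs, where $n$ is the number of simulated frames, gives an upper bound on the scrambled WER with prescribed confidence. No pseudo-codewords are enumerated.

Several ingredients come from earlier work. Tillich and Zémor [6] derived sharp thresholds for maximum-likelihood decoding from Gaussian isoperimetry. The margin is a trellis version of the LP excess of Bazzi, Ghazi and Urbanke [7], and the normalized cone also appears in pseudo-codeword search [8]. Expansion was brought to LP decoding in [9], and Burshtein [10] showed that local iterations approximate the value of the decoding LP. Our repair of violated constraints adapts the canonical completion of Vontobel and Koetter [11]. Wang, Kulkarni and Poor [12] studied the local law of a random codeword for density evolution on asymmetric channels.

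### B. Notation

The parity-check matrix $H$ has $N$ columns and $M$ rows. Check $j$ has neighborhood $\mathcal N(j)$, of size at least two. For $f\in\mathbb R^N$, write $f(S)=\sum_{i\in S}f_i$. The Gaussian tail function is $Q$.

The *fundamental cone* is
$$
\mathcal K(H)=\Big\{f\ge0:\ f_i\le\sum_{i'\in\mathcal N(j)\setminus i}f_{i'}\ \text{ for all }j\text{ and }i\in\mathcal N(j)\Big\}.
$$
The relaxed polytope $\mathcal P(H)$ of [2] is contained in $\mathcal K(H)$ and agrees with it near the origin.

### C. Background: Joint LP Decoding and Finite-Memory Channels

**Definition 1.** A *finite-memory channel* of memory $\nu\ge1$ maps $x\in\{0,1\}^N$ to
$$
u_t=x_t\oplus q_1u_{t-1}\oplus\cdots\oplus q_\nu u_{t-\nu},\qquad
y_t=a(u_t,\dots,u_{t-\nu})+\sigma z_t,\qquad 1\le t\le N.
$$
Here $u_t=0$ for $t\le0$, and the $z_t$ are independent standard Gaussians. The function $a$ is nonconstant, and we put $A=\max a-\min a$.

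The channel is *unprecoded* if all $q_l$ are zero. It is *linear* if $a=\sum_{l=0}^{\nu}h_lu_{t-l}$ with $h_0\ne0$.

The dicode, precoded dicode and PR2 channels of [1] are all linear. Since $x\mapsto u$ is a bijection, we identify a word with $u$.

The transmitter uses a coset of the code, which the receiver knows. The joint LP decoder minimizes the expected squared distance to $y$ over distributions on trellis paths. The input marginals must lie in the relaxed polytope of the coset [1, Sec. II]. Ties count as errors.

Let $P_u(\sigma)$ be the error probability when $u$ is sent. The *scrambled WER* is
$$
\bar P(\sigma)=2^{-N}\sum_uP_u(\sigma).
$$
This is the WER for a uniform codeword of a uniform coset.

We use two concentration inequalities. Call $X$ *$v$-sub-Gaussian* if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2v/2}$ for all real $\lambda$. Each tail at distance $\tau$ from the mean is then at most $e^{-\tau^2/2v}$.

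- **(C1)** An $L$-Lipschitz function of a standard Gaussian vector is $L^2$-sub-Gaussian [13, Thm. 5.5].
- **(C2)** Suppose that $G(u')-G(u)\le\sum_ic_i(u)\mathbf 1[u_i\ne u_i']$ for all $u,u'$, where $c_i\ge0$ and $\|c(u)\|_2^2\le v$. If the coordinates of $u$ are independent, then $G(u)$ is $v$-sub-Gaussian. This is a consequence of Marton's transportation inequality [13, Thm. 8.6].

### D. Outline of the Paper

Section II defines the margin and proves its concentration. Section III treats regular codes without a scrambler. Section IV gives the certificate, and Section V concludes. The longer proofs are in the Appendix.

## II. Concentration over the Transmitted Word

### A. The Decoding Margin

Every competing path has the form $u\oplus E$ for a nonzero $E\in\{0,1\}^N$. Its input differs from $x$ by the binary vector $DE$, where
$$
(DE)_t=E_t\oplus q_1E_{t-1}\oplus\cdots\oplus q_\nu E_{t-\nu}.
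$$
Let $\delta_t(u,E)$ be its noiseless output minus that of $u$. Its squared distance to $y$ exceeds that of the transmitted path by
$$
\Delta(E)=\sum_t\big(\delta_t(u,E)^2-2\sigma z_t\delta_t(u,E)\big).
$$
For a linear channel, $\delta=h*(s\circ E)$, where $s_t=1-2u_t$ and $\circ$ is the entrywise product.

**Definition 2.** An *error flow* is a nonnegative measure $\pi$ on nonzero patterns $E$. Its marginal is $f=\sum_E\pi(E)E$. It is *admissible* if $\sum_E\pi(E)DE\in\mathcal K(H)$. Let $\Pi$ be the set of admissible flows with $\|f\|_1=1$. The *margin* is
$$
F_\sigma(u,z)=\min_{\pi\in\Pi}\sum_E\pi(E)\Delta(E).
$$

The set $\Pi$ is a polytope, and it is nonempty because $\mathbf 1\in\mathcal K(H)$. It does not depend on $u$.

**Definition 3.** The *pseudo-weight* and the *max-fractional weight* are
$$
w=\min_{\pi\in\Pi}\|f\|_2^{-2},\qquad w_{\rm mf}=\min_{\pi\in\Pi}\|f\|_\infty^{-1}.
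$$

Since $\|f\|_\infty^2\le\|f\|_2^2\le\|f\|_\infty$, we have
$$
w_{\rm mf}\le w\le w_{\rm mf}^2. \tag{1}
$$
Without a precoder, every $f\in\mathcal K(H)$ is the marginal of an admissible flow on single-bit patterns. In that case $w$ and $w_{\rm mf}$ are the usual minimum AWGN pseudo-weight and max-fractional weight [2], [11].

**Lemma 4.** *Decoding is correct if and only if $F_\sigma>0$. The margin is concave in $\sigma$, and $F_0\ge0$. In particular, $F_\sigma>0$ implies $F_{\sigma'}>0$ for $0<\sigma'\le\sigma$.*

*Proof.* Reflect the coordinates at which $x_i=1$. This maps the relaxed polytope of the coset onto $\mathcal P(H)$. It maps the input marginals of a path distribution $\pi$ to $\sum_E\pi(E)DE$.

Every feasible point other than the transmitted path therefore gives a nonzero admissible flow. Conversely, a small multiple of any admissible flow becomes feasible once the remaining probability is placed on $E=0$. In both directions, the excess cost is $\sum_E\pi(E)\Delta(E)$. This proves the first claim.

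The margin is a minimum of affine functions of $\sigma$, each nonnegative at zero. The other claims follow. ∎

### B. The Concentration Theorem

Let $\mu_H(\sigma)=\mathbb EF_\sigma$ for uniform $u$, and put
$$
v(\sigma)=2A^2(\nu+1)^4(A+4\sigma)^2.
$$

**Theorem 5.** *For every $H$, every finite-memory channel and uniform $u\in\{0,1\}^N$, the margin $F_\sigma(u,z)$ is $v(\sigma)/w$-sub-Gaussian. Consequently,*
$$
\exp\!\Big(-\frac{\mu_H(\sigma)^2\,w}{2v(\sigma)}\Big)\ \ge\
\begin{cases}
\bar P(\sigma)&\text{if }\mu_H(\sigma)>0,\\
1-\bar P(\sigma)&\text{if }\mu_H(\sigma)<0.
\end{cases} \tag{2}
$$

*Proof.* Let $I_t=\{t-\nu,\dots,t\}$. For $\pi\in\Pi$, let $g_t$ be the mass of the patterns that are nonzero on $I_t$. Then $g_t\le f(I_t)$, so
$$
\|g\|_2\le(\nu+1)/\sqrt w. \tag{3}
$$
Also, $|\delta_t|\le A$, and $\delta_t=0$ when $E$ vanishes on $I_t$.

*Dependence on the noise.* The cost of $\pi$ is affine in $z$, with gradient of norm at most $2\sigma A\|g\|_2$. By (C1) and (3), for each fixed $u$ the margin is $4\sigma^2A^2(\nu+1)^2/w$-sub-Gaussian about its mean $G(u)=\mathbb E_zF_\sigma(u,z)$.

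*Dependence on the data.* Fix $u$. For each $z$, choose the first minimizing vertex of $\Pi$ in a fixed order, and let $g(z)$ be its vector of window masses. This flow is also admissible for any other word $u'$. Therefore
$$
F_\sigma(u',z)-F_\sigma(u,z)\le\sum_t\mathbf 1[u\ne u'\text{ on }I_t]\;g_t(z)\,(A^2+4\sigma A|z_t|).
$$
Define
$$
b_t=\mathbb E_z\big[g_t(z)(A^2+4\sigma A|z_t|)\big],\qquad c_i(u)=\sum_{t:\,i\in I_t}b_t.
$$
Averaging over $z$ gives the hypothesis of (C2) for $G$.

The minimizer may concentrate on the largest noise samples, so we bound $b$ by duality. For any unit vector $\omega\ge0$, the Cauchy–Schwarz inequality and (3) give
$$
\langle\omega,b\rangle
\le\frac{\nu+1}{\sqrt w}\,\mathbb E\big(A^2+4\sigma A\|\omega\circ z\|_2\big)
\le\frac{(\nu+1)A(A+4\sigma)}{\sqrt w}.
$$
Hence $\|c(u)\|_2^2\le(\nu+1)^2\|b\|_2^2\le v(\sigma)/2w$, and $G$ is $v(\sigma)/2w$-sub-Gaussian.

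The variance parameter for the noise is also at most $v(\sigma)/2w$. Conditioning on $u$ and multiplying the two moment-generating-function bounds proves the first claim. Lemma 4 then gives (2). ∎

### C. Threshold and Error Exponent

Define the threshold of the code by $\sigma_H=\sup\{\sigma:\mu_H(\sigma)>0\}$, allowing the value $\infty$.

**Theorem 6.** *For every linear channel, precoded or not, there are constants $c,C>0$ such that the following hold for every $H$ and every $\sigma>0$.*

*(a) The quantity*
$$
\exp\!\Big(-\frac{c\,(1-\sigma/\sigma_H)^2\,w}{(1+\sigma)^2\ln^2N}\Big)
$$
*is an upper bound on $\bar P(\sigma)$ when $\sigma<\sigma_H$, and on $1-\bar P(\sigma)$ when $\sigma>\sigma_H$.*

*(b) We have $\bar P(\sigma)\ge c\,Q(C\sqrt w/\sigma)$.*

*Proof.* See Appendix A.

If $\bar P\le\eta^2$, then Markov's inequality gives $P_u\le\eta$ for all but an $\eta$ fraction of the words. The same argument applies to $1-\bar P$. So, for bounded $\sigma_H$, almost all words pass from success to failure in one window of relative width $O(\ln N/\sqrt w)$. This requires no ensemble, girth or degree assumption.

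## III. Regular Codes without a Scrambler

Scrambling cannot be dropped for arbitrary codes. On the dicode channel, the repetition code has $w=N$. Its two noiseless output sequences differ in one sample, so its WER is at least $Q(1/2\sigma)$. For any $H$, the all-zero word has the same lower bound on this channel, because $E=\mathbf 1$ is admissible.

Theorem 5 also says nothing about a particular coset, since its exceptional set can be much larger than the code. We therefore need a different argument.

In this section the channel is linear and unprecoded, and $3\le d_v<d_c$ are fixed. The matrix $H$ is uniform among simple $(d_v,d_c)$-regular Tanner graphs on variables $1,\dots,N$, listed in time order.

**Theorem 7.** *There is a constant $\sigma^*\in(0,\infty)$, depending only on $d_v$, $d_c$ and the channel, with the following property. Fix $0<\sigma\ne\sigma^*$ and $\eta>0$. With probability tending to one over $H$:*

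*(a) In every coset of the code, including the code itself, all but an $\eta$ fraction of the words satisfy*
$$
P_u(\sigma)\le\eta\quad\text{if }\sigma<\sigma^*,\qquad
P_u(\sigma)\ge1-\eta\quad\text{if }\sigma>\sigma^*.
$$

*(b) If $\sigma<\sigma^*$, then $e^{-Cw}\le\bar P(\sigma)\le e^{-cw}$ and $w\ge w_{\rm mf}\ge cN^\gamma$. The positive constants $c,C,\gamma$ do not depend on $N$.*

We first approximate the margin by a sum of local terms. We then show that these terms cannot distinguish a random word of a coset from independent bits.

### A. Properties of the Graph

Fix $T>\nu$, and divide time into consecutive blocks of length $T$; the last block may be shorter. The *joint graph* has the blocks and the checks as its vertices. It has an edge between consecutive blocks, and an edge from a check to a block for each Tanner edge between them.

The *type* of a rooted neighborhood is its isomorphism class. Isomorphisms must respect the direction and endpoints of time, and the position of each variable within its block.

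**Lemma 8.** *There are constants $\gamma\in(0,1)$ and $C_0$ such that (G1) holds with probability tending to one. For every fixed $W$, there is a constant $K$ such that (G2) holds with probability tending to one. Property (G3) holds for every fixed $T$ and radius.*

- **(G1)** *For all $f\in\mathcal K(H)$ and all $S$, we have $f(S)\le C_0(|S|/N)^\gamma\|f\|_1$.*
- **(G2)** *Every dual codeword of weight at most $W$ is a sum of at most $K$ checks.*
- **(G3)** *The fraction of blocks with each neighborhood type converges in probability to a constant. The limiting distribution is supported on trees that avoid the endpoints of time.*

*Proof.* See Appendix B.

Put
$$
\ell_i=1+\sum_{t=i}^{\min(i+\nu,N)}|z_t|.
$$
Changing $E_i$ affects at most $\nu+1$ terms of $\Delta(E)$. Thus, for fixed $\sigma$ and $m$, the shifted cost $\Delta^m(E)=\Delta(E)-m\|E\|_1$ satisfies
$$
|\Delta^m(E)-\Delta^m(E')|\le C\sum_{i:\,E_i\ne E_i'}\ell_i. \tag{4}
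$$

Call $z$ *typical* if $\sum_i\ell_i^{2/\gamma}\le C_1N$. For a suitable constant $C_1$, this has probability tending to one, by the law of large numbers. For typical $z$ and $f\in\mathcal K(H)$, property (G1) gives
$$
\begin{aligned}
\sum_{i\in S}f_i\ell_i
&=\int_0^\infty f(S\cap\{\ell>\tau\})\,d\tau\\
&\le C\|f\|_1\int_0^\infty\min\{(|S|/N)^\gamma,\tau^{-2}\}\,d\tau
\ \le\ C'(|S|/N)^{\gamma/2}\|f\|_1.
\end{aligned} \tag{5}
$$
In particular, (4) and (5) show that $|F_\sigma|$ is bounded by a constant on these events.

### B. A Local Approximation

For a block $b$, let $\theta_b$ be the vector of costs $\Delta^m(E)$ over the nonzero patterns supported in $b$. It depends only on $s$ in block $b$ and on $z$ in blocks $b$ and $b+1$.

**Lemma 9.** *Fix $\sigma\ge0$, $m\in\mathbb R$ and $\epsilon>0$. There are constants $T,\rho$ and a statistic $\hat\Psi=\sum_b\psi_b$ with the following properties.*

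1. *The term $\psi_b$ is a fixed, isomorphism-invariant function of the radius-$(\rho-1)$ neighborhood of $b$, with each block $b'$ marked by $\theta_{b'}$. Moreover, $|\psi_b|\le C\sum_{i\in b}\ell_i$.*
2. *If (G1) holds, $z$ is typical and $N\ge T$, then for every $u$,*
$$
F_\sigma\ge m\ \Rightarrow\ \hat\Psi\ge-\tfrac12\epsilon N,\qquad
F_\sigma\le m-3\epsilon\ \Rightarrow\ \hat\Psi\le-\tfrac32\epsilon N. \tag{6}
$$

*Proof.* See Appendix C.

### C. Independence of the Coset

A *data rule* assigns to each $H$ either the uniform distribution on all words or the uniform distribution on one coset. The coset may depend arbitrarily on $H$.

**Lemma 10.** *For the statistic of Lemma 9, there is a constant $\xi$ such that, under every data rule, $\hat\Psi/N\to\xi$ in probability over $(H,u,z)$.*

*Proof.* Let $W$ bound the number of variables in the blocks of two radius-$\rho$ neighborhoods. Take the corresponding $K$ from (G2), and assume that (G2) holds.

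Call two blocks $b,b'$ a *good pair* if their radius-$(\rho+2K+2)$ neighborhoods are disjoint, nonadjacent trees. By (G3) and the bounded degree of the joint graph, the fraction of good pairs tends to one in probability.

Fix a good pair. Let $U$ be the union of the blocks within distance $\rho$ of $b$ or $b'$. A *segment* is a maximal run of consecutive blocks in $U$.

*Claim: every nonzero dual codeword supported in $U$ has odd weight on some segment.*

Write the dual codeword as the sum of a set $\mathcal A$ of at most $K$ checks. Divide $\mathcal A$ into components, where checks are adjacent if they share a variable. Discard the components with zero sum. Each remaining component touches $U$, so its checks and their adjacent blocks lie in one of the two trees.

Contract each segment to one vertex. The Tanner edges of $\mathcal A$ then form a nonempty forest, in which every check has degree $d_c$. This forest has a leaf, which must be a segment or a block outside $U$. Exactly one Tanner edge of $\mathcal A$ enters the leaf, so the dual codeword has weight one there. The leaf is therefore a segment, which proves the claim.

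By linear duality, the claim says that the restriction of the code to $U$, together with the indicator vectors of the segments, spans $\mathbb F_2^U$.

Now draw $u$ uniformly from any coset. Independently for each segment, with probability $1/2$, negate both $s$ and $z$ on that segment. The resulting data are uniform on $\{0,1\}^U$. The resulting noise is standard Gaussian and independent of those data.

Every cost vector used by $\psi_b$ or $\psi_{b'}$ depends on a single segment. It is unchanged by the operation, because
$$
\Delta(E)=\|h*(s\circ E)\|_2^2-2\sigma\langle z,h*(s\circ E)\rangle
$$
is invariant under simultaneous negation of $s$ and $z$.

Thus $(\psi_b,\psi_{b'})$ has the same law under every coset as under independent uniform data. For independent data, the two terms are independent, and the law of each depends only on its neighborhood type. All terms have bounded second moments.

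Conditional on $H$, the variance of $\hat\Psi/N$ therefore tends to zero. By (G3), its conditional mean tends to a constant. Both limits hold in probability over $H$, uniformly over cosets. ∎

**Lemma 11.** *For each $\sigma\ge0$, there is a finite constant $\mu_\infty(\sigma)$ such that $F_\sigma\to\mu_\infty(\sigma)$ in probability under every data rule.*

*Proof.* Fix $m$ and $\epsilon$, and take $\xi$ from Lemma 10. By (6), there are two alternatives.

- If $\xi>-\epsilon$, then $\Pr(F_\sigma\le m-3\epsilon)\to0$ under every rule.
- If $\xi\le-\epsilon$, then $\Pr(F_\sigma\ge m)\to0$ under every rule.

Let $\mu_\infty(\sigma)$ be the supremum of those $m'$ for which $\Pr(F_\sigma\le m')\to0$ under every rule. It is finite, because the margin is bounded with probability tending to one.

For $m>\mu_\infty(\sigma)$, choose $\epsilon$ with $m-3\epsilon>\mu_\infty(\sigma)$. The first alternative is then impossible, so $\Pr(F_\sigma\ge m)\to0$ under every rule. ∎

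*Proof of Theorem 7.* The function $\mu_\infty$ is concave by Lemma 4. We show that it is positive at zero and negative for large $\sigma$. In both steps we may use uniform data.

Take the ambiguous positions defined in Appendix A. Choose a constant $r$ so large that $C_0(2\alpha_r)^\gamma\le1/2$. With probability at least $1/2$, there are at most $2\alpha_rN$ ambiguous positions. Then (G1) and (7) give $F_0\ge\tau_0^2/2r$. Hence $\mu_\infty(0)>0$.

Next, put $\zeta_i=s_i\sum_lh_lz_{i+l}$, omitting indices above $N$. The vector $f_i=1+\mathbf 1[\zeta_i>0]$ lies in $\mathcal K(H)$. Realize it by single-bit patterns, whose costs are at most $\|h\|_2^2-2\sigma\zeta_i$. The law of large numbers for finite-range dependent variables gives
$$
\mu_\infty(\sigma)\le\|h\|_2^2-\frac{4\sigma\|h\|_2}{3\sqrt{2\pi}}.
$$
So $\mu_\infty$ has a unique zero $\sigma^*\in(0,\infty)$, and it is positive below $\sigma^*$ and negative above it.

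Suppose $\sigma<\sigma^*$. Apply Lemmas 4 and 11 to the rule that chooses, for each $H$, the coset with the largest average WER. This largest WER tends to zero in expectation. Markov's inequality, first over $H$ and then over the words of a coset, proves (a). For $\sigma>\sigma^*$, use the coset with the smallest WER.

For (b), property (G1) with $|S|=1$ gives $w_{\rm mf}\ge N^\gamma/C_0$. Theorem 5 then shows that $F_\sigma-\mu_H(\sigma)\to0$ in probability for uniform data. Hence $\mu_H(\sigma)\to\mu_\infty(\sigma)>0$ in probability. Now apply (2) and Theorem 6(b). ∎

## IV. Error Rate Certification

The margin depends on a flow only through its trellis-edge marginals. It can therefore be computed by an LP with $O(2^\nu N)$ variables and polynomially many constraints. Similarly, $w_{\rm mf}^{-1}=\max_i\max_{\pi\in\Pi}f_i$ can be computed by $N$ such LPs.

The certificate takes a noise level $\sigma$, a number of frames $n$, and a risk $p\in(0,1)$.

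1. Compute $w_{\rm mf}$.
2. Simulate $n$ independent frames with uniform data, and compute their average margin $\hat F$.
3. Put $\tau=\sqrt{2v(\sigma)\ln(1/p)/(nw_{\rm mf})}$, and output
$$
B=\exp\!\Big(-\frac{\max(\hat F-\tau,0)^2\,w_{\rm mf}}{2v(\sigma)}\Big).
$$

**Theorem 12.** *The following hold for every $H$ and every finite-memory channel.*

*(a) With probability at least $1-p$, we have $\bar P(\sigma')\le B$ simultaneously for all $0<\sigma'\le\sigma$.*

*(b) Suppose that $\mu_H(\sigma)>0$ and $nw_{\rm mf}\ge32v(\sigma)\ln(1/p)/\mu_H(\sigma)^2$. Then, with probability at least $1-p$,*
$$
B\le\exp\!\big(-\mu_H(\sigma)^2w_{\rm mf}/8v(\sigma)\big).
$$

*In the setting of Theorem 7, fix $p$ and $\sigma<\sigma^*$. With probability tending to one over $H$, the choice $n=1$ satisfies the hypothesis of (b), and the conclusion of (b) gives*
$$
\ln(1/B)\ge c\sqrt{\ln(1/\bar P(\sigma))}.
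$$

*Proof.* By Theorem 5 and (1), $\hat F$ is $v(\sigma)/(nw_{\rm mf})$-sub-Gaussian. Each of the events $\hat F>\mu_H+\tau$ and $\hat F<\mu_H-\tau$ therefore has probability at most $p$.

Outside the first event, (1) and (2) give $\bar P(\sigma)\le B$. Lemma 4 extends this bound to smaller noise levels, which proves (a).

Under the hypothesis of (b), we have $\tau\le\mu_H/4$. Outside the second event, $\hat F-\tau\ge\mu_H/2$, which proves (b).

For random regular codes, $\mu_H(\sigma)$ converges in probability to a positive constant, and $w_{\rm mf}\ge cN^\gamma$. Finally, Theorem 7(b) and (1) give $\ln(1/\bar P)\le Cw\le Cw_{\rm mf}^2$. ∎

**Remark 13.** The required number of frames does not grow as the certified error rate decreases, provided the mean margin stays bounded away from zero. The constant $v(\sigma)$ is not optimized, however. We do not claim that $B$ is numerically useful at the block lengths simulated in [1].

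## V. Conclusions

We have shown that joint LP decoding concentrates over the transmitted word at the level of word errors. With scrambling, the margin concentrates for every code on every finite-memory Gaussian channel, at a rate set by the pseudo-weight. For random regular codes on unprecoded linear channels, scrambling does not change the threshold. The concentration inequality also turns simulated margins into a bound on the scrambled error floor.

Three limitations remain. Theorem 7 does not cover precoded or nonlinear channels. For a prescribed coset, it gives a threshold but no rate of decay. Finally, we determine the order of the scrambled error exponent for random regular codes, but not its leading constant, which may vary with the transmitted word.

## Appendix: Proof Details

### A. Proof of Theorem 6

We first bound the noiseless margin. Let $\tau_0$ be the smallest nonzero value of $|\sum_lh_le_l|$ over $e\in\{0,\pm1\}^{\nu+1}$.

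Call position $i$ *$r$-ambiguous* for $u$ if some $E$ with $E_i=1$ has $\delta_t(u,E)=0$ for all $t\in(i-r,i]$ with $t\ge1$. No position $i\le r$ is ambiguous, since the first error produces a nonzero output difference.

Suppose that $i>r$ is ambiguous, and put $e=s\circ E$. Because $h_0\ne0$, the entries of $e$ on $(i-r,i]$ are determined by the preceding $\nu$ entries. This leaves at most $3^\nu$ possibilities.

No such possibility has $\nu$ consecutive zeros in the interval, since the recurrence would then force $e_i=0$. Each therefore prescribes at least $\lfloor r/\nu\rfloor$ signs $s_t$. For uniform data, it follows that
$$
\Pr(i\text{ is }r\text{-ambiguous})\le\alpha_r:=3^\nu2^{-\lfloor r/\nu\rfloor}.
$$

An error at an unambiguous position $i$ forces $|\delta_t|\ge\tau_0$ for some $t\in(i-r,i]$. Each $t$ serves at most $r$ positions. If $S_r$ is the set of ambiguous positions, then
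$$
F_0\ge\frac{\tau_0^2}{r}\min_{\pi\in\Pi}\big(1-f(S_r)\big). \tag{7}
$$
For a suitable $r=O(\ln N)$, the set $S_r$ is empty with probability at least $1/2$. Thus $\mu_H(0)\ge c/\ln N$.

The function $\mu_H$ is continuous and concave. Consequently,
$$
\mu_H(\sigma)\ge\mu_H(0)(1-\sigma/\sigma_H)\quad\text{for }\sigma<\sigma_H,
$$
and the reverse inequality holds for $\sigma>\sigma_H$. Substituting into (2) proves (a).

For (b), choose $\pi\in\Pi$ with $\|f\|_2^2=1/w$, and put $d=h*(s\circ f)$. The cost of $\pi$ is at most $\|h\|_1^2-2\sigma\langle z,d\rangle$.

We always have $\|d\|_2^2\le\|h\|_1^2/w$, while independence of the signs gives $\mathbb E_u\|d\|_2^2\ge h_0^2/w$. Therefore $\|d\|_2^2\ge h_0^2/2w$ with probability at least $h_0^2/(2\|h\|_1^2)$. For each such $u$,
$$
P_u(\sigma)\ge Q\!\Big(\frac{\|h\|_1^2\sqrt w}{\sqrt2\,|h_0|\,\sigma}\Big).
$$
Averaging over $u$ proves (b). ∎

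### B. Proof of Lemma 8

The configuration model is simple with probability bounded away from zero. It therefore suffices to prove the probability estimates in that model.

*Property (G1).* By [14, Thm. 8.7], there is $\beta>0$ such that, with probability tending to one, every set $S$ of at most $\beta N$ variables has at least $(d_v-5/4)|S|$ neighboring checks.

For such a set, let $S^+$ consist of all variables adjacent to its neighboring checks. Then $|S^+|\le d_vd_c|S|$. Apply expansion to the level sets of $f$ within $S$, and then apply the cone inequalities:
$$
(d_v-\tfrac54)f(S)
\le\sum_{j\in\mathcal N(S)}\max_{i\in\mathcal N(j)\cap S}f_i
\le\frac12\sum_{j\in\mathcal N(S)}f(\mathcal N(j))
\le\frac{d_v}2f(S^+).
$$
Since $d_v\ge3$, this gives $f(S)\le\frac67f(S^+)$. Iterating while the set has size at most $\beta N$ proves (G1), with $\gamma=\ln(7/6)/\ln(d_vd_c)$.

*Property (G2).* Let $\mathsf H$ denote binary entropy in nats. Fix a set of $k=\alpha M$ checks. Its edges occupy a uniformly random subset of $\alpha d_vN$ variable sockets. Arrange the sockets in an $N\times d_v$ array. We count the subsets having at most $W$ rows of odd weight.

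There are at most $(N+1)^{d_v}$ choices of the column densities $\alpha_l$, and at most $(N+1)^W$ choices of the odd rows. Given these, any one column is determined by the others.

Omit the column for which $\mathsf H(\alpha_l)$ is largest. By concavity, the entropies of the remaining columns sum to at most $(d_v-1)\mathsf H(\alpha)$. The count is therefore at most
$$
(N+1)^{d_v+W}e^{(d_v-1)N\mathsf H(\alpha)}.
$$

The total number of socket subsets is at least $e^{d_vN\mathsf H(\alpha)}/(d_vN+1)$. There are at most $e^{M\mathsf H(\alpha)}$ choices of the checks. So the expected number of $k$-sets whose sum has weight at most $W$ is at most
$$
N^{O(1)}e^{-(N-M)\mathsf H(k/M)},
$$
where the polynomial factor depends only on $d_v$ and $W$.

For $K<k<M-K$, the exponential factor is at most $(K/M)^{K(d_c/d_v-1)}$. A large constant $K$ makes the sum over all these $k$ tend to zero.

It remains to consider $k\ge M-K$. If $d_v$ is even, the complementary set of checks has the same sum. If $d_v$ is odd, the sum has weight at least $N-Kd_c>W$. This proves (G2).

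*Property (G3).* Explore the fixed-radius neighborhoods of two independent uniform blocks. Only a bounded number of sockets are matched. With probability $1-O(1/N)$, each new Tanner edge reaches a new check, or a block far from both the ends of time and all previously visited blocks.

The positions reached within new blocks are asymptotically independent and uniform. The two neighborhoods therefore converge in law to independent copies of one random tree, which has finitely many types. The first two moments of each type frequency now give (G3). ∎

### C. Proof of Lemma 9

For each block $b$, let $\pi_b$ be a measure of total mass at most $T^2$ on the nonzero patterns supported in $b$. Let $f$ be the marginal of $\sum_b\pi_b$. Define
$$
V_j=\sum_{i\in\mathcal N(j)}\Big(f_i-\sum_{i'\in\mathcal N(j)\setminus i}f_{i'}\Big)^+,\qquad
V=\sum_jV_j,\qquad
\Psi=\sum_b\langle\theta_b,\pi_b\rangle+LV.
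$$
At most one term in $V_j$ is positive, so $V_j\le T^2$. We choose $T$, then the penalty $L$, and then an iteration count $R$. Throughout, assume (G1) and typical noise.

**Step 1: if $F_\sigma\le m-3\epsilon$, then $\min\Psi\le-2\epsilon N$.**

Scale a minimizing flow so that its marginal $f$ has mass $N$. Its shifted cost is at most $-3\epsilon N$.

Let $S$ contain the last $\nu$ positions of every block, and all positions with $f_i>T$. Then $|S|\le(2\nu+1)N/T$.

Delete the errors in $S$ from every pattern. For each $i\in S$, add the single-bit pattern at $i$ with mass $\min(f_i,T)$. By (4) and (5), the cost changes by at most $CT^{-\gamma/2}N$. Choose $T$ so that this is at most $\epsilon N$.

After the deletion, the pieces of a pattern in different blocks affect disjoint sets of outputs. We may therefore split every pattern into its block pieces without changing the cost or the marginal.

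The new marginal is $\min(f,T)$. It lies in $\mathcal K(H)$, because $x\mapsto\min(x,T)$ is increasing and subadditive on $[0,\infty)$. Hence $V=0$, and each block measure has mass at most $T^2$. This proves Step 1.

**Step 2: if $F_\sigma\ge m$, then $\min\Psi\ge-\epsilon N/2$.**

Take any feasible block measures, and fix a small $\eta>0$. Let $J=\{j:V_j>\eta\}$, so that $|J|\le V/\eta$.

Call two variables adjacent if they share a check. Let $r_i$ be the distance from $i$ to the variables of the checks in $J$, with $r_i=\infty$ if there is no such path. Put
$$
\varphi_i=3\max\{\eta,\ T^2(2/3)^{r_i}\}.
$$
Adjacent values of $\varphi$ differ by a factor of at most $3/2$. Every check has at least three variables, so for $i\in\mathcal N(j)$,
$$
\sum_{i'\in\mathcal N(j)\setminus i}\varphi_{i'}-\varphi_i\ge\varphi_i/3\ge V_j.
$$
Thus $f+\varphi\in\mathcal K(H)$. Adding single-bit patterns with masses $\varphi_i$ produces an admissible flow. Its shifted cost is nonnegative, since $F_\sigma\ge m$.

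We have $\varphi_i>3\eta$ only within a bounded distance of $J$. Therefore
$$
\|\varphi\|_2^2\le9\eta^2N+C_2V,
$$
where $C_2$ depends only on $T$, $\eta$ and the degrees. Typicality gives $\|\ell\|_2=O(\sqrt N)$. By (4), the added cost is at most
$$
C\|\varphi\|_2\|\ell\|_2\le C_3\big(3\eta N+\sqrt{C_2VN}\big),
$$
where $C_3$ does not depend on $T$ or $\eta$.

Choose $\eta$ with $3C_3\eta\le\epsilon/4$, and set $L=C_3^2C_2/\epsilon$. By the arithmetic–geometric mean inequality, the added cost is at most $\epsilon N/2+LV$. Hence $\Psi\ge-\epsilon N/2$.

**Step 3: local minimization.**

The function $\Psi$ is convex. Its domain is a product of simplices with squared diameter $O(N)$. For typical noise, its subgradients have squared norm $O(N)$.

Run $R$ steps of projected subgradient descent from zero, with step size $R^{-1/2}$. Take the derivative of $x^+$ at zero to be zero. Let $\hat\Psi$ be the value of $\Psi$ at the average iterate. The standard subgradient estimate gives
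$$
0\le\hat\Psi-\min\Psi\le O(N/\sqrt R).
$$
Choose the constant $R$ so that the right side is at most $\epsilon N/2$. Steps 1 and 2 now give (6).

Projection acts separately on each block. An update of block $b$ uses only $\theta_b$ and the current measures of the blocks sharing a check with $b$. These rules are invariant under isomorphism.

Let $\psi_b$ be the sum of $\langle\theta_b,\pi_b\rangle$ and the penalty terms $(j,i)$ with $i\in b$, evaluated at the average iterate. It is determined by the marked neighborhood of radius $2R+2$, so we may take $\rho=2R+3$. The bound on $|\psi_b|$ follows from (4) and the mass constraint, and holds for every $z$. ∎
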